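# Identification of the semiparametric Gaussian copula model when the regression covariate is not observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-vector $\mathbf E$ with unknown continuous margins and a Gaussian copula with nonsingular correlation matrix $\mathbf R$ is seen through the regression $\mathbf Y=\mathbf B^\top\mathbf X+\mathbf E$, where $\mathbf X$ is independent of $\mathbf E$. Existing methods recover $\mathbf R$ from residuals and therefore need $\mathbf X$. We show that if $\mathbf X$ is normal and no margin of $\mathbf E$ is normal, then the law of $\mathbf Y$ alone determines $\mathbf R$. The matrix $\mathbf B$ and the dimension of $\mathbf X$ are arbitrary, and no sparsity, moment or smoothness condition is imposed. Non-normality cannot be dropped. For margins with $\mathbb E\exp(|E_k|^{1+\epsilon})<\infty$, independent measurement errors with unknown laws can be added as well. If $\mathbf X$ has an arbitrary distribution, $\mathbf R$ is still determined, provided that the margins are non-normal, no tetrad difference of $\mathbf R$ vanishes, and $\mathbf X$ affects at most $(p-2)/2$ responses, which need not be known. In the first and last settings we obtain a consistent estimator, finite-sample confidence sets and consistent recovery of the graphical model. We do not obtain rates of convergence.

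*MSC 2020 subject classifications:* Primary 62H05, 62E10; secondary 62G05, 62H22.

*Keywords:* deconvolution, Gaussian copula, graphical model, identifiability, omitted covariate, Schrödinger system.

## 1. Introduction

### 1.1. Background

A random vector $\mathbf E=(E_1,\dots,E_p)^\top$ with margins $F_1,\dots,F_p$ follows the semiparametric Gaussian copula model if

$$E_k=Q_k(Z_k),\qquad Q_k=F_k^{\leftarrow}\circ\Phi,\qquad \mathbf Z\sim\mathcal N_p(\mathbf 0,\mathbf R). \tag{1.1}$$

The correlation matrix $\mathbf R=[r_{jk}]$ is the parameter of interest, and the margins are unspecified. For continuous margins, the nonzero off-diagonal entries of $\mathbf R^{-1}$ are the edges of the conditional independence graph of $\mathbf E$ [10]. From a sample of $\mathbf E$, ranks yield efficient estimators of $\mathbf R$ [8, 18].

Zhao, Gijbels and Van Keilegom [19] treat $\mathbf E$ as a signal that is observed only after a covariate has perturbed it:

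$$\mathbf Y=\mathbf B^\top\mathbf X+\mathbf E,\qquad \mathbf X\text{ independent of }\mathbf E. \tag{1.2}$$

They show that the ranks of $\mathbf Y$ can be badly misleading. They also show that, under regularity conditions, the ranks of regression residuals are asymptotically as good as those of $\mathbf E$. This remedy requires that every covariate acting on $\mathbf Y$ has been recorded.

### 1.2. Research objective: adjusting for a covariate that is not observed

We ask whether $\mathbf R$ can be recovered from $\mathbf Y$ alone. Put $\mathbf V=\mathbf B^\top\mathbf X$, and suppose first that $\mathbf X$ is normal. Then $\mathbf V$ is normal with a completely unknown covariance matrix $\boldsymbol\Sigma$, and there are two apparent obstacles.

The first concerns the diagonal of $\boldsymbol\Sigma$. A margin $F_k$ may itself have a normal convolution factor, as every finite mixture of normal densities does. The law of $Y_k$ then cannot tell how much of that factor belongs to the signal.

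The second concerns the off-diagonal entries, and it is present even when the margins are known. Each $r_{jk}$ competes with a free parameter $\Sigma_{jk}$ as an explanation of the dependence between $Y_j$ and $Y_k$.

Our main result, Theorem 3.3, removes both obstacles for **all continuous non-normal margins**. The margins may be singular, may have no moments, or may coincide with a normal distribution outside a bounded interval. In particular, the graph of $\mathbf E$ is identified in the presence of any number of jointly normal hidden covariates.

We then relax the normality of $\mathbf V$ in two ways. Theorem 3.5 adds independent errors with arbitrary laws, under a tail condition on the margins. Theorem 4.1 and Corollary 4.2 allow any distribution of $\mathbf X$, provided that enough responses are unaffected and $\mathbf R$ satisfies a rank condition.

### 1.3. Relation to existing studies

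#### 1.3.1. Copula and graphical models with covariates

The residual-based theory in [19], and the related results in [11, 20], assume that the covariate is observed. Hidden covariates in normal graphical models are treated in [3]. Identification there rests on a sparse graph, a hidden effect of low rank, and an incoherence condition between the two. Theorem 3.3 needs none of these. It applies when the margins are non-normal, which is the situation for which the copula model is intended.

#### 1.3.2. Errors in variables and deconvolution

The closest classical result is due to Reiersøl [13]. If two latent variables satisfy an exact linear relation and are observed with jointly normal errors, then non-normality of the latent variables identifies the slope. Theorem 3.3 is an analogue for a latent pair with a Gaussian copula and two unrelated margins.

Schennach and Hu [16] treat an exact nonlinear relation with independent errors. Kotlarski's lemma [9] and its multivariate extensions, such as [7], use several measurements of the same latent variables. In one dimension, an unknown noise variance can be identified through conditions that prevent the signal from having a normal factor [2, 17]. We impose no such condition.

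Gassiat, Le Corff and Lehéricy [5] identify a suitably dependent multivariate signal when the noise consists of two independent blocks. They require the Laplace transform of the signal to have order less than two, so that its tails are lighter than normal. Within the Gaussian copula model, Theorem 3.5 permits any finite order, together with normal noise that is correlated across coordinates. Its proof begins with their comparison of zeros.

The proof of Proposition 3.2 combines the covariance kernel of Hoeffding [6], Plackett's identity [12] and the uniqueness argument for the Schrödinger system (see [14]). We carry out the last step with a truncation familiar from optimal transport [15].

### 1.4. Organization of the paper

Section 2 sets up the model. Sections 3 and 4 treat normal and arbitrary covariates respectively. Section 5 concerns estimation, and Section 6 concludes. The main proofs are in Appendices A to C.

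### 1.5. Notations

We write $[p]=\{1,\dots,p\}$. The standard normal density and distribution function are $\phi$ and $\Phi$, both regarded as entire functions. The left-continuous inverse of $F$ is $F^{\leftarrow}$. Normal distributions are allowed to be degenerate, so $F_k$ is normal exactly when $Q_k$ is affine.

For $|\rho|\le1$ and $\xi\sim\mathcal N(0,1)$, let

$$T_\rho u(z)=\mathbb E\,u\big(\rho z+\sqrt{1-\rho^2}\,\xi\big).$$

This operator multiplies the $n$th Hermite polynomial by $\rho^n$. Hence $T_\rho T_d=T_{\rho d}$, and $T_\rho$ is injective on $L^2(\phi)$ if $\rho\ne0$. If $|\rho|<1$ and $u\in L^2(\phi)$, then $T_\rho u$ extends to an entire function.

## 2. Model setup

A *structure* $S=(\mathbf R,F_1,\dots,F_p,\nu)$ consists of a correlation matrix, $p\ge2$ distribution functions and a probability measure $\nu$ on $\mathbb R^p$. It generates

$$\mathbf Y=\mathbf E+\mathbf V,$$

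where $\mathbf E$ is given by (1.1) and $\mathbf V\sim\nu$ is independent of $\mathbf Z$. The structure is *regular* if $\mathbf R$ is nonsingular and all $F_k$ are continuous.

Two structures are *equivalent* if they generate the same law of $\mathbf Y$. Objects belonging to a second structure $\tilde S$ carry a tilde. Constants can be moved between $\mathbf E$ and $\mathbf V$, so margins can be determined at best up to translation.

Given a class $\mathcal V$ of laws containing $\nu$, we say that $\mathbf R$ is *identified within* $\mathcal V$ if every structure equivalent to $S$ with $\tilde\nu\in\mathcal V$ has $\tilde{\mathbf R}=\mathbf R$. The competing structure need not be regular. This strong form of identification is what Section 5 uses.

## 3. Identification under a normal covariate

### 3.1. Two properties of Gaussian copula distributions

Fix margins $F_1,F_2$. Let $\chi_\rho(s,t)$ be the characteristic function of $(E_1,E_2)$ in (1.1) when $r_{12}=\rho$. The next two propositions address the two obstacles in Section 1.2.

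**Proposition 3.1.** *Let $0<|\rho|<1$ and let $F_2$ be continuous. Suppose that*

$$|\chi_\rho(s,t)|\le \exp\{-D(s,t)/2\},\qquad (s,t)\in\mathbb R^2,$$

*for a real quadratic form $D$ with $D(1,0)>0$. Then $F_1$ is normal.*

*Proof.* See Section A.1. □

Thus a dependent regular pair with non-normal margins has no nonconstant normal factor, even if each margin has one. The form $D$ may be indefinite. This matters because $D$ will come from a difference of two covariance matrices.

**Proposition 3.2.** *Let $F_1,F_2$ be nondegenerate, and let $\rho\ne\tilde\rho$ belong to $[-1,1]$. Suppose that, for some real $\delta$,*

$$\chi_\rho(s,t)=\chi_{\tilde\rho}(s,t)\,e^{-\delta st},\qquad (s,t)\in\mathbb R^2. \tag{3.1}$$

*Then $F_1$ and $F_2$ are both normal.*

*Proof.* See Section A.2. □

### 3.2. The main theorem

**Theorem 3.3.** *Let $S$ be regular, and let $\tilde S$ be any equivalent structure. Suppose that $\nu$ and $\tilde\nu$ are normal, with covariance matrices $\boldsymbol\Sigma$ and $\tilde{\boldsymbol\Sigma}$. Let $j\ne k$ be such that $F_j$ and $F_k$ are non-normal. Then:*

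*(i) $\tilde r_{jk}=r_{jk}$ and $\tilde\Sigma_{jk}=\Sigma_{jk}$.*

*(ii) If $r_{jk}\ne0$, then $\tilde F_j$ is a translate of $F_j$ and $\tilde\Sigma_{jj}=\Sigma_{jj}$, and likewise for $k$.*

*In particular, if no margin is normal, then $\mathbf R$ is identified within the class of all normal laws. If moreover no coordinate of $\mathbf E$ is independent of the rest, then the law of $\mathbf Y$ also determines $\boldsymbol\Sigma$, and all the margins up to translation.*

*Proof.* See Section A.3. □

The condition on the margins is sharp.

**Proposition 3.4.** *Let $S$ be regular, and let $\nu$ be normal with nonsingular covariance. For $j\ne k$, the entry $r_{jk}$ is the same in all equivalent regular structures with normal $\tilde\nu$ if and only if one of the following holds:*

- *both $F_j$ and $F_k$ are non-normal;*
- *exactly one of them is non-normal and $r_{jk}=0$.*

*Proof.* See Section A.3. □

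### 3.3. Additional errors with unknown laws

**Theorem 3.5.** *Let $S$ and $\tilde S$ be equivalent regular structures. Suppose that in each of them:*

*(a) the perturbation is the sum of a normal vector and an independent vector whose coordinates are independent with arbitrary laws;*

*(b) every margin is non-normal and satisfies $\mathbb E\exp(|E_k|^{1+\epsilon})<\infty$ for some $\epsilon>0$.*

*Then $\tilde{\mathbf R}=\mathbf R$. If $r_{jk}\neq0$ for some $k\ne j$, then $\tilde F_j$ is a translate of $F_j$.*

*Proof.* See Section A.4. □

The errors need no moments, and their characteristic functions may have zeros.

## 4. Identification under an arbitrary covariate

Some restriction on $\nu$ is necessary. If $\mathbf V$ itself has a Gaussian copula, then $\mathbf E$ and $\mathbf V$ can exchange roles. We now leave the distribution of the covariate free and require instead that some responses are unaffected. In (1.2), this holds when some columns of $\mathbf B$ vanish. The effect on the remaining responses may be nonlinear, since only the law of $\mathbf V$ enters.

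**Theorem 4.1.** *Let $S$ be regular, and let $\tilde S$ be any equivalent structure. Suppose that $V_l$ and $\tilde V_l$ are constant for all $l$ in a set $N\subset[p]$. Then $\tilde{\mathbf R}_{N,N}=\mathbf R_{N,N}$, and the following hold.*

*(i) If $k\notin N$, $F_k$ is non-normal and $\mathbf R_{k,N}\ne\mathbf 0$, then $\tilde{\mathbf R}_{k,N}=\mathbf R_{k,N}$ and $\tilde F_k$ is a translate of $F_k$.*

*(ii) If $j,k\notin N$, both $F_j$ and $F_k$ are non-normal, and $\mathbf R_{\{j,k\},N}$ has rank two, then $\tilde r_{jk}=r_{jk}$.*

*Proof.* See Appendix B. □

So two known unaffected responses can suffice for any $p$. If more responses are unaffected, we need not know which ones they are. Let $\mathcal V_s$ be the class of laws on $\mathbb R^p$ with at most $s$ nonconstant coordinates.

**Corollary 4.2.** *Let $S$ be regular with no normal margin, and let $\nu\in\mathcal V_s$ with $1\le s\le(p-2)/2$. Suppose that*

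$$r_{jl}r_{km}\ne r_{jm}r_{kl}\quad\text{for all distinct }j,k,l,m. \tag{4.1}$$

*Then $\mathbf R$ is identified within $\mathcal V_s$.*

*Proof.* If $\tilde\nu\in\mathcal V_s$, at least $p-2s\ge2$ coordinates are constant under both $\nu$ and $\tilde\nu$. Let $N$ consist of two of them. By (4.1), every matrix $\mathbf R_{\{j,k\},N}$ with distinct $j,k\notin N$ has rank two. Since $p\ge4$, every row $\mathbf R_{k,N}$ is then nonzero. Apply Theorem 4.1. □

Condition (4.1) holds for Lebesgue almost every correlation matrix.

## 5. Estimation and graph recovery

Let $G_n$ be the empirical distribution function of $n$ independent copies of $\mathbf Y$. Let $G_{\tilde S}$ be the distribution function generated by $\tilde S$. For a correlation matrix $\tilde{\mathbf R}$, define

$$d_n(\tilde{\mathbf R})=\inf_{\tilde F_1,\dots,\tilde F_p,\ \tilde\nu\in\mathcal V}\|G_n-G_{\tilde S}\|_\infty .$$

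Changing $\tilde{\mathbf R}$ changes $G_{\tilde S}$ by at most the uniform distance between the two copulas. Hence $d_n$ is continuous on the compact set of correlation matrices. Let $\widehat{\mathbf R}_n$ be a minimizer, and put

$$\mathcal C_n(\alpha)=\left\{\tilde{\mathbf R}:\ d_n(\tilde{\mathbf R})^2\le\frac{32}{n}\log\frac{8(n+1)^p}{\alpha}\right\}.$$

We *select* the edge $\{j,k\}$ if the $(j,k)$ cofactor of every matrix in $\mathcal C_n(\alpha)$ is nonzero.

**Theorem 5.1.** *Let $\mathcal V$ be closed under translations and weak limits. Let the true structure be regular with $\nu\in\mathcal V$.*

*(i) For every $n$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$, the set $\mathcal C_n(\alpha)$ contains $\mathbf R$ and every selected edge is an edge of the true graph.*

*(ii) Suppose that $\mathbf R$ is identified within $\mathcal V$. Then $\widehat{\mathbf R}_n\to\mathbf R$ almost surely. With $\alpha=n^{-2}$, almost surely the sets $\mathcal C_n(\alpha)$ shrink to $\{\mathbf R\}$ and the selected graph is the true graph for all large $n$.*

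*Proof.* See Appendix C. □

The normal laws and the class $\mathcal V_s$ both have the required closure properties. Part (ii) therefore applies under Theorem 3.3 with no normal margin, and under Corollary 4.2.

## 6. Conclusion

With non-normal margins, the Gaussian copula assumption separates the signal from an unobserved normal covariate of any dimension. Given suitable unaffected responses, it separates the signal from an arbitrary covariate. In these settings the covariate is not needed for identification, for consistent estimation, or for recovery of the graph.

The consistency statements are pointwise, and we do not claim the $\sqrt n$ rate that is available when $\mathbf X$ is observed. Rates of convergence and practical algorithms remain open. We also do not know whether the tail condition in Theorem 3.5 can be removed.

## Appendix A. Proofs for Section 3

### A.1. Proof of Proposition 3.1

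We prove a more flexible statement, which is used again in Section A.4.

**Lemma A.1.** *Let $0<|\rho|<1$ and let $F_2$ be continuous. Let $w_0$ be a positive continuous function. Let $\mathcal W$ consist of the constant $1$ and all products of $w_0$ with a real polynomial. Suppose that, for each $w\in\mathcal W$, we have $\mathbb E\,w(E_2)^2<\infty$, and the signed measure*

$$A\mapsto\mathbb E[w(E_2)\mathbf 1\{E_1\in A\}]$$

*has a density $g_w$ that extends to an entire function with $|g_w(x)|\le C_we^{C_w|x|^2}$. Then $F_1$ is normal.*

*Proof.* Write $f=g_1$ and $F=F_1$. The function $F$ is entire, and hence strictly increasing on $\mathbb R$. Thus $h=\Phi^{-1}\circ F$ is real analytic and $Z_1=h(E_1)$ almost surely. Put $\Psi_w=T_\rho(w\circ Q_2)$, an entire function. Conditioning on $E_1$ gives, on $\mathbb R$,

$$F=\Phi\circ h,\qquad g_w=f\cdot(\Psi_w\circ h). \tag{A.1}$$

Steps 1 to 3 show that $h$ is entire. Suppose instead that its Taylor series at $0$ has a finite radius of convergence. Let $x_0$ be a singular point on the boundary circle. The identities (A.1) hold throughout the open disc.

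*Step 1: behavior at the singular point.* We first show that $|h(x)|\to\infty$ as $x\to x_0$ within the disc. Otherwise $h(x_n)\to z_0\in\mathbb C$ for some $x_n\to x_0$. Since $\Phi'$ has no zeros, $\Phi$ has a local inverse near $z_0$. Its composition with $F$ is holomorphic near $x_0$ and agrees with $h$ near $x_n$ for large $n$. This continues $h$ across $x_0$, a contradiction.

We use the expansion [1, 7.1.23]

$$\Phi(z)=-\frac{\phi(z)}{z}\{1+o(1)\}\quad\text{as }|z|\to\infty,\ \text{uniformly for }\operatorname{Re}z\le0. \tag{A.2}$$

Let $x\to x_0$ along the radius. Then $\Phi(h(x))=F(x)$ stays bounded, whereas $|\Phi|\to\infty$ along the imaginary axis. So $h(x)$ eventually stays in the left or in the right half-plane. The hypotheses are preserved when $E_1$ or $E_2$ changes sign. We may therefore assume that $h(x)$ stays in the left half-plane and that $\rho>0$.

By (A.2), $F(x)$ has a continuous logarithm along the end of the radius of the form

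$$-h(x)^2/2-\log\{-h(x)\}+O(1).$$

This is unbounded, which is impossible if $F(x_0)\ne0$. Hence $F$ has a zero at $x_0$, of some multiplicity $m\ge1$. Expansion (A.2) then also forces $\operatorname{Re}h(x)\to-\infty$.

*Step 2: a consequence on the real axis.* Choose a holomorphic coordinate $\zeta$ near $x_0$, ranging over $|\zeta|<\eta$, in which $F=\zeta^m$. In this coordinate $g_w/f$ is a function $\gamma_w(\zeta)$. It is holomorphic for $0<|\zeta|<\eta$ and has at worst a pole of order $m-1$ at zero.

Take $x_1$ on the radius close to $x_0$, and put $z_1=h(x_1)$. Since $f(x_1)\ne0$, the map $h$ is locally invertible at $x_1$. By (A.1),

$$\Psi_w(z)=\gamma_w\big(\Phi(z)^{1/m}\big) \tag{A.3}$$

near $z_1$, for a suitable branch of the root.

Consider the path that runs vertically from $z_1$ to $\operatorname{Re}z_1$ and then along the real axis to $-\infty$. By (A.2),

$$|\Phi(a+ib)|=\{1+o(1)\}\frac{e^{(b^2-a^2)/2}}{\sqrt{2\pi(a^2+b^2)}}.$$

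For $a\le-1$, the fraction increases with $|b|$ and decreases with $|a|$. If $x_1$ is close enough to $x_0$, we thus have $0<|\Phi|\le2|\Phi(z_1)|<\eta^m$ on the whole path. Both sides of (A.3) therefore continue analytically along it. On its real part, the root in (A.3) is a fixed root of unity times the positive root.

Let $\mathcal W_+$ be the set of $w\in\mathcal W$ with $w\circ Q_2>0$ everywhere. For these $w$ we have $\Psi_w>0$ on $\mathbb R$, so $\gamma_w\not\equiv0$. The leading Laurent term of $\gamma_w$ yields an integer $k(w)\ge1-m$ and a constant $c_w>0$ such that

$$\Psi_w(z)\sim c_w\,\Phi(z)^{k(w)/m},\qquad z\to-\infty. \tag{A.4}$$

*Step 3: relation (A.4) is impossible.* Put $\sigma^2=1-\rho^2$ and $\theta=\rho z/\sigma^2$. Then

$$\Psi_w(z)=\frac1\sigma\,\phi\Big(\frac{\rho z}{\sigma}\Big)\int e^{\theta y}\,\mu_w(dy),\qquad \mu_w(dy)=w(Q_2(y))\,e^{-y^2/(2\sigma^2)}\,dy .$$

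For $w\in\mathcal W_+$, the measure $\mu_w$ is finite and has a positive density. For $z\le0$ the integral is at least $\mu_w((-\infty,0])>0$. Comparing with (A.4), we obtain

$$1-m\le k(w)\le m\rho^2/\sigma^2,\qquad w\in\mathcal W_+. \tag{A.5}$$

Now suppose that $w,w^*\in\mathcal W_+$ satisfy $(w^*/w)(Q_2(y))\to0$ as $y\to-\infty$. For any fixed $y_0$, as $\theta\to-\infty$,

$$\int_{y_0}^\infty e^{\theta y}\mu_{w^*}(dy)=O(e^{\theta y_0})=o\Big(\int e^{\theta y}\mu_w(dy)\Big).$$

On $(-\infty,y_0]$ the ratio $d\mu_{w^*}/d\mu_w$ is uniformly small when $y_0$ is very negative. Hence $\Psi_{w^*}/\Psi_w\to0$, and so $k(w^*)>k(w)$.

Since $F_2$ is continuous, $Q_2$ is strictly increasing. Let $e_-=\lim_{y\to-\infty}Q_2(y)$, and define

$$w_n(e)=\begin{cases}(e-e_-)^{2n}\,w_0(e),& e_->-\infty,\\ (1+e^2)^n\,w_0(e),& e_-=-\infty.\end{cases}$$

These functions belong to $\mathcal W_+$. The integers $k(w_n)$ are strictly increasing in the first case and strictly decreasing in the second. Both contradict (A.5). Therefore $h$ is entire.

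*Step 4: $h$ is affine.* There is a constant $K$ such that $|F(x)|\le e^{K\lambda^2}$ on $|x|\le\lambda$ for all large $\lambda$. Also $|\Phi(iy)|\ge e^{y^2/3}$ for large real $|y|$. Choose $C$ with $C^2/3>K$. By (A.1), for large $\lambda$ the function $x\mapsto h(\lambda x)/\lambda$ omits the two values $\pm iC$ on the unit disc. Its value at zero is bounded in $\lambda$.

By Schottky's theorem, these functions are uniformly bounded on $|x|\le1/2$. So $h$ grows at most linearly and is affine by Liouville's theorem. Thus $F=\Phi\circ h$ is normal. □

*Proof of Proposition 3.1.* Choose $a,b>0$ with $D(s,t)/2\ge as^2-bt^2$, and put $w_0(y)=e^{-y^2/(8b)}$. Let $w(y)=P(y)e^{\theta y}w_0(y)$, where $P$ is a polynomial and $\theta$ is real. Then $w(y)=\int e^{ity}\check w(t)\,dt$, where $|\check w(t)|$ is at most a polynomial times $e^{-2bt^2}$. Hence

$$\big|\mathbb E[e^{isE_1}w(E_2)]\big|=\Big|\int\chi_\rho(s,t)\check w(t)\,dt\Big|\le C_we^{-as^2}. \tag{A.6}$$

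The same bound holds for $w=1$, by taking $t=0$. Fourier inversion gives an entire density with $|g_w(x)|\le C_w'\exp\{(\operatorname{Im}x)^2/(4a)\}$. Lemma A.1 applies. □

The derivation of (A.6) uses only the bound on the characteristic function. In particular, it is valid for $|\rho|=1$.

### A.2. Proof of Proposition 3.2

By symmetry assume $\rho>\tilde\rho$. Put $h_k=\Phi^{-1}\circ F_k$ and $I_k=\{x:0<F_k(x)<1\}$. Each $I_k$ is an interval with nonempty interior. Let $P_r$ be the law of $(E_1,E_2)$ under correlation $r$. Let $\Phi_r$ and $\phi_r$ be the standard bivariate normal distribution function and density.

Denote by $H$ the distribution function of $P_\rho$ minus that of $P_{\tilde\rho}$. It vanishes outside $I_1\times I_2$. On $I_1\times I_2$, Plackett's identity $\partial_r\Phi_r=\phi_r$ gives

$$H(x,y)=\int_{\tilde\rho}^{\rho}\phi_r\big(h_1(x),h_2(y)\big)\,dr>0. \tag{A.7}$$

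*Step 1: $H/\delta$ is a density with margins $F_1,F_2$.* By (3.1), the function

$$\kappa(s,t)=\frac{\chi_{\tilde\rho}(s,t)-\chi_\rho(s,t)}{st}=\chi_{\tilde\rho}(s,t)\,\frac{1-e^{-\delta st}}{st}$$

extends continuously to $\mathbb R^2$. It is bounded, by the first expression when $|st|\ge1$ and by the second otherwise.

For $a>0$, put

$$H_a(x,y)=(P_\rho-P_{\tilde\rho})\big((x-a,x]\times(y-a,y]\big).$$

This function is integrable, with Fourier transform $\kappa(s,t)(e^{isa}-1)(e^{ita}-1)$. As $a\to\infty$, $H_a\to H$ boundedly and pointwise. By the Riemann–Lebesgue lemma, the Fourier transforms converge to $\kappa$ as tempered distributions. So $\kappa$ is the Fourier transform of $H$.

Test this identity against $e^{-\epsilon(x^2+y^2)}$ and let $\epsilon\downarrow0$. Since $H\ge0$, monotone convergence gives $\iint H=\kappa(0,0)=\delta$. Thus $\delta>0$, and $\pi^*=H/\delta$ is a probability density. Because $\kappa(s,0)=\delta\chi_\rho(s,0)$ and $\kappa(0,t)=\delta\chi_\rho(0,t)$, its margins are $F_1$ and $F_2$.

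In particular, $F_k$ has a density $f_k$, which is positive on $I_k$ by (A.7). Hence $h_k$ is locally absolutely continuous on $I_k$, with $h_k'=f_k/\phi(h_k)\in(0,\infty)$ almost everywhere.

*Step 2: comparison with a second coupling.* The average of $P_r$ over $r\in(\tilde\rho,\rho)$ also has margins $F_1,F_2$. By (A.7), its density is

$$\pi(x,y)=\frac{H(x,y)\,h_1'(x)\,h_2'(y)}{\rho-\tilde\rho}.$$

Therefore $\log(\pi/\pi^*)=u(x)+v(y)$ on $I_1\times I_2$, where $u=\log h_1'+\text{constant}$ and $v=\log h_2'$.

Let $u_M$ and $v_M$ be the truncations of $u$ and $v$ to $[-M,M]$. Equality of the margins gives

$$\iint(\pi-\pi^*)(u_M+v_M)=0.$$

Truncation is odd and nondecreasing, so $u_M+v_M$ is either zero or has the sign of $u+v$. The integrand is therefore nonnegative, and it must vanish almost everywhere. Letting $M\to\infty$ gives $u(x)+v(y)=0$ almost everywhere on $I_1\times I_2$.

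Consequently $h_1'$ and $h_2'$ are constant. Each $h_k$ maps $I_k$ onto $\mathbb R$, so $I_k=\mathbb R$ and $F_k$ is normal. □

### A.3. Proofs of Theorem 3.3 and Proposition 3.4

*Proof of Theorem 3.3.* Relabel $(j,k)$ as $(1,2)$. Write $r,\tilde r$ for the two correlations and $\chi,\tilde\chi$ for the characteristic functions of the two latent pairs. Move the means of the perturbations into the margins. Equivalence then gives

$$\chi(s,t)=\tilde\chi(s,t)\,e^{-D(s,t)/2},\qquad D(s,t)=\Delta_{11}s^2+2\Delta_{12}st+\Delta_{22}t^2, \tag{A.8}$$

where $\boldsymbol\Delta=\tilde{\boldsymbol\Sigma}-\boldsymbol\Sigma$. Setting $t=0$ or $s=0$ shows that $\tilde F_1$ and $\tilde F_2$ are non-normal, and hence nondegenerate.

*Case 1: $r\tilde r=0$.* If $r=0$, then (A.8) gives

$$\tilde\chi(s,t)=\tilde\chi(s,0)\,\tilde\chi(0,t)\,e^{\Delta_{12}st}.$$

This is (3.1) for the margins $\tilde F_1,\tilde F_2$ and the correlations $\tilde r$ and $0$. Proposition 3.2 yields $\tilde r=0$, and then $\Delta_{12}=0$. If $\tilde r=0$, exchange the two structures.

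*Case 2: $r\tilde r\ne0$.* We have $|\chi|\le e^{-D/2}$. Proposition 3.1, applied to each coordinate, gives $\Delta_{11}\le0$ and $\Delta_{22}\le0$. So each $\tilde F_l$ is the convolution of $F_l$ with a normal law, and is continuous.

Suppose that $\Delta_{11}<0$. We also have $|\tilde\chi|\le e^{D/2}$. If $|\tilde r|<1$, Proposition 3.1 shows that $\tilde F_1$ is normal, a contradiction.

If $|\tilde r|=1$, then $\tilde E_2=\tau(\tilde E_1)$ for a monotone function $\tau$. Apply (A.6) to $\tilde{\mathbf E}$ with $w=1$ and with $w(y)=e^{\theta y}w_0(y)$. The density of $\tilde E_1$ is entire, hence positive almost everywhere. We also obtain nonzero entire functions $G_\theta$ of order at most two such that

$$G_\theta/G_0=e^{\theta\tau}\quad\text{almost everywhere on }\mathbb R.$$

The logarithmic derivative of $G_\theta/G_0$ is $\theta$ times that of $G_1/G_0$, first on a real interval and then on $\mathbb C$. Its residues are integers for every real $\theta$, so $G_1/G_0$ has no zeros or poles. By Hadamard's factorization theorem, $\tau$ agrees almost everywhere with a polynomial of degree at most two. Being monotone, it is affine, with some slope $\beta$.

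Thus $|\tilde\chi(s,t)|$ is a function of $s+\beta t$ alone, and equals one when $s+\beta t=0$. Since $|r|<1$, the variable $E_2-\beta E_1$ is not constant. By (A.8), $D(-\beta,1)>0$. Completing the square, we can write

$$D(s,t)=L(s,t)^2+c\,(s+\beta t)^2,$$

where the linear forms $L$ and $s+\beta t$ are linearly independent. Then $|\chi|e^{L^2/2}$ is a function of $s+\beta t$ alone. It is at most one, as we see by evaluating it on the line $L=0$. So $|\chi|\le e^{-L^2/2}$. Since $L\neq0$, Proposition 3.1 shows that $F_1$ or $F_2$ is normal, again a contradiction.

Hence $\Delta_{11}=0$, and likewise $\Delta_{22}=0$. The two latent pairs now have the same margins, and (A.8) reduces to (3.1). Proposition 3.2 gives $\tilde r=r$, and then $\Delta_{12}=0$. This proves (i) and (ii). The remaining assertions follow by considering all pairs. □

*Proof of Proposition 3.4.* The first condition is sufficient by Theorem 3.3. The second is sufficient by Case 1 above, which needs only that $\tilde F_j,\tilde F_k$ are nondegenerate and not both normal.

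For necessity, let $J$ be the set of coordinates with normal margins. Let $\mathbf W$ be an independent centered normal vector that vanishes outside $J$. Take its covariance so small that $\boldsymbol\Sigma-\operatorname{cov}(\mathbf W)$ is positive semidefinite. Put $\tilde{\mathbf E}=\mathbf E+\mathbf W$, and remove $\operatorname{cov}(\mathbf W)$ from the perturbation.

The variables $(Z_l)_{l\notin J}$ and $(\tilde E_l)_{l\in J}$ are jointly normal with nonsingular covariance. So we have an equivalent regular structure. If $k\in J$ and $r_{jk}\ne0$, taking only $W_k$ nonzero reduces $|r_{jk}|$. If $j,k\in J$ and $r_{jk}=0$, taking $W_j=W_k$ nonzero makes the correlation positive. Up to exchanging $j$ and $k$, these are all the remaining cases. □

### A.4. Proof of Theorem 3.5

Consider a pair of coordinates, labeled $(1,2)$, with correlations $r$ and $\tilde r$. Put

$$M(s,t)=\mathbb E\,e^{sE_1+tE_2},\qquad M_1(s)=M(s,0),\qquad M_2(t)=M(0,t).$$

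By (b), these functions and their counterparts for $\tilde S$ are entire of finite order.

Near the origin, divide the characteristic function of $(Y_1,Y_2)$ by the product of its two marginal characteristic functions. By (a), the independent errors cancel. Analytic continuation then gives, for some real $\delta$,

$$M(s,t)\,\tilde M_1(s)\,\tilde M_2(t)=\tilde M(s,t)\,M_1(s)\,M_2(t)\,e^{\delta st}\quad\text{on }\mathbb C^2. \tag{A.9}$$

If $\tilde r=0$, this reads $M=M_1M_2e^{\delta st}$, and Proposition 3.2 gives $r=0$. The converse holds by symmetry. Assume from now on that $r\tilde r\ne0$.

We compare zeros as in [5]. For no $s_0\in\mathbb C$ does $M(s_0,\cdot)$ vanish identically. Otherwise $\mathbb E[e^{s_0E_1}\mid E_2]=0$. Since $F_2$ is continuous, this means $T_re^{s_0Q_1}=0$, contrary to injectivity. The same holds for $\tilde M$.

Given $s_0$, we can thus choose $t$ with $M(s_0,t)\tilde M(s_0,t)M_2(t)\tilde M_2(t)\ne0$. By (A.9), $M_1$ and $\tilde M_1$ vanish to the same order at $s_0$. Hadamard's theorem gives $M_1/\tilde M_1=e^{P_1}$ for a real polynomial $P_1$ with $P_1(0)=0$. The second coordinate is treated in the same way. Therefore

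$$M(s,t)=\tilde M(s,t)\exp\{P_1(s)+P_2(t)+\delta st\}. \tag{A.10}$$

Suppose that $\deg P_1\ge2$, and choose a real $s_1$ with $P_1''(s_1)\ne0$. Then $y\mapsto\operatorname{Re}P_1(s_1+iy)$ is an even nonconstant polynomial. After exchanging the structures if necessary, it is at most $C-2ay^2$ for some $a>0$. Differentiating (A.10) in $t$ at zero gives

$$\big|\mathbb E[E_2^n\,e^{(s_1+iy)E_1}]\big|\le C_ne^{-ay^2},\qquad n\ge0.$$

Fourier inversion, followed by multiplication by $e^{-s_1x}$, verifies the hypothesis of Lemma A.1 with $w_0=1$. So a margin is normal, contrary to (b).

Thus $P_1$ is linear, and so is $P_2$. After a translation the margins agree, and (A.10) becomes (3.1). Proposition 3.2 gives $\tilde r=r$. □

## Appendix B. Proof of Theorem 4.1

Call a function a *pure exponential* if it equals $ce^{i\beta z}$ almost everywhere, for some $c\in\mathbb C$ and $\beta\in\mathbb R$.

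**Lemma B.1.** *(i) If $Q$ is nondecreasing and not affine, then for all sufficiently small $t\ne0$ the function $e^{itQ}$ is not a pure exponential.*

*(ii) Let $u$ be bounded and $|d|<1$. If $|T_du|$ is a positive constant on $\mathbb R$, then $T_du$ is a pure exponential. If also $d\ne0$, then so is $u$.*

*Proof.* (i) Suppose that $e^{it_nQ}$ is a pure exponential for a sequence of nonzero $t_n\to0$. For almost every $(z,a,b)$, the difference

$$Q(z+a+b)-Q(z+a)-Q(z+b)+Q(z)$$

belongs to $(2\pi/t_n)\mathbb Z$ for all $n$, and so is zero. Hence $Q''=0$ as a distribution, and the monotone function $Q$ is affine.

(ii) The function $G=T_du$ is entire and satisfies $|G(x+iy)|\le Ce^{Cy^2}$. The entire function $G(z)\overline{G(\bar z)}$ is a positive constant, so $G$ has no zeros. By Hadamard's theorem and the constant modulus on $\mathbb R$, we have $G(z)=c\exp(i\beta z+i\gamma z^2)$ with $\beta,\gamma$ real. Boundedness on the line $\operatorname{Im}z=1$ forces $\gamma=0$.

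If $d\ne0$, then $T_d$ maps $e^{i\beta z/d}$ to a nonzero multiple of $e^{i\beta z}$. Injectivity gives the last assertion. □

*Proof of Theorem 4.1.* After translations, $\mathbf Y_N=\mathbf E_N$ in both structures. Its margins are continuous, so $\mathbf Z_N$ is the same function of $\mathbf Y_N$ in both. In particular, $\tilde{\mathbf R}_{N,N}=\mathbf R_{N,N}$.

(i) Put $u_t=e^{itQ_k}$ and $\tilde u_t=e^{it\tilde Q_k}$. Let $\psi$ and $\tilde\psi$ be the characteristic functions of $V_k$ and $\tilde V_k$. Take $t\ne0$ so small that $\psi(t)\tilde\psi(t)\ne0$ and $u_t$ is not a pure exponential. For $l\in N$, write $\rho=r_{kl}$ and $\tilde\rho=\tilde r_{kl}$. Computing $\mathbb E[e^{itY_k}\mid Z_l]$ in both structures gives

$$\psi(t)\,T_\rho u_t=\tilde\psi(t)\,T_{\tilde\rho}\tilde u_t. \tag{B.1}$$

First let $l$ be such that $\rho\neq0$. If $|\tilde\rho|<|\rho|$, cancelling $T_\rho$ gives

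$$\psi(t)u_t=\tilde\psi(t)\,T_{\tilde\rho/\rho}\tilde u_t.$$

If $|\tilde\rho|>|\rho|$, cancelling $T_{\tilde\rho}$ gives

$$\psi(t)\,T_{\rho/\tilde\rho}u_t=\tilde\psi(t)\tilde u_t.$$

Since $|u_t|=|\tilde u_t|=1$, Lemma B.1(ii) shows in both cases that $u_t$ is a pure exponential, a contradiction.

Hence $\tilde\rho=\pm\rho$. Then $\exp[it\{Q_k(z)-\tilde Q_k(\pm z)\}]$ is almost everywhere constant for every small $t$. So $Q_k(z)-\tilde Q_k(\pm z)$ is almost everywhere constant. The minus sign is impossible, because $Q_k$ is strictly increasing and $\tilde Q_k$ is nondecreasing. Thus $\tilde\rho=\rho$, and $\tilde F_k$ is a translate of $F_k$.

For $l$ with $\rho=0$, (B.1) shows that $T_{\tilde\rho}\tilde u_t$ is constant. We now know that $\tilde u_t$ is not constant, so $\tilde\rho=0$.

(ii) Both rows of $\mathbf R_{\{j,k\},N}$ are nonzero, so (i) applies to $j$ and to $k$. After translations, the two structures share $Q_j$, $Q_k$ and $\mathbf R_{\{j,k\},N}$. They therefore share the conditional mean of $(Z_j,Z_k)$ given $\mathbf Z_N$. By the rank condition, this mean has a positive density on $\mathbb R^2$. The conditional covariance matrices $\boldsymbol\Gamma$ and $\tilde{\boldsymbol\Gamma}$ differ only off the diagonal, by $\tilde r_{jk}-r_{jk}$.

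Choose $s,t$ small enough that neither $u=e^{isQ_j}$ nor $v=e^{itQ_k}$ is a pure exponential, and that the characteristic functions of $(V_j,V_k)$ and $(\tilde V_j,\tilde V_k)$ are nonzero at $(s,t)$. Conditioning $e^{isY_j+itY_k}$ on $\mathbf Z_N$ gives, for some $c\ne0$,

$$(u\otimes v)*\mathcal N_2(\mathbf 0,\boldsymbol\Gamma)=c\,(u\otimes v)*\mathcal N_2(\mathbf 0,\tilde{\boldsymbol\Gamma})\quad\text{a.e. on }\mathbb R^2.$$

Taking Fourier transforms of tempered distributions, we find that

$$\exp\{(\tilde r_{jk}-r_{jk})\,\omega_1\omega_2\}=c\quad\text{on }\operatorname{supp}\hat u\times\operatorname{supp}\hat v.$$

A bounded function whose Fourier transform is supported at one point is a pure exponential. So there are $a\ne a'$ in $\operatorname{supp}\hat u$ and $b\ne b'$ in $\operatorname{supp}\hat v$. If $\tilde r_{jk}\ne r_{jk}$, then $ab=ab'=a'b=a'b'$. This gives $(a-a')(b-b')=0$, a contradiction. □

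## Appendix C. Proof of Theorem 5.1

(i) Lower orthants pick out at most $(n+1)^p$ subsets of $n$ points. The Vapnik–Chervonenkis inequality [4, Theorem 12.5] therefore gives

$$\mathbb P(\|G_n-G_S\|_\infty>\epsilon)\le8(n+1)^pe^{-n\epsilon^2/32}.$$

Since $d_n(\mathbf R)\le\|G_n-G_S\|_\infty$, the coverage statement follows. When $\mathbf R\in\mathcal C_n(\alpha)$, every selected edge has a nonzero cofactor in $\mathbf R$ and is a true edge.

(ii) Fix a sample path on which $\|G_n-G_S\|_\infty\to0$. We claim that $d_n(\mathbf R_n)\to0$ implies $\mathbf R_n\to\mathbf R$.

Choose structures $S_n$ with matrices $\mathbf R_n$ and perturbation laws in $\mathcal V$ such that $\|G_{S_n}-G_S\|_\infty\to0$. By translation invariance, we may assume that each signal coordinate $E_{n,k}$ has median zero. Independence then gives

$$\mathbb P(|V_{n,k}|>K)\le2\,\mathbb P(|E_{n,k}+V_{n,k}|>K).$$

So the perturbations are tight, and hence so are the signals. Every subsequence has a further subsequence along which the correlation matrices, the margins and the perturbation laws all converge. The limit is a structure, possibly not regular, that is equivalent to $S$ and has its perturbation law in $\mathcal V$. Its correlation matrix is $\mathbf R$ by identification. This proves the claim.

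The claim applies to $\widehat{\mathbf R}_n$, because $d_n(\widehat{\mathbf R}_n)\le d_n(\mathbf R)\to0$. It also applies to any sequence chosen from $\mathcal C_n(n^{-2})$. By (i) and the Borel–Cantelli lemma, these sets contain $\mathbf R$ for all large $n$. They therefore shrink to $\{\mathbf R\}$, and eventually no false edge is selected. By continuity of the cofactors, every true edge is eventually selected. □
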